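# Policy Learning for Individualized Dose Intervals under Weak Overlap: Minimax Rates with an Imperfect Propensity Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a probability dose interval (PDI) can be learned from observational data. For interval bounds of Besov smoothness $\delta$ in $d$ covariates, Chen, Li and Yu (2022) obtained the excess risk rate $n^{-\delta/(2\delta+d)}$. They required bounded inverse propensity weights and a propensity score estimated at the root-$n$ rate. We remove both requirements and find the minimax rate, up to logarithms, for every smoothness, overlap exponent, margin exponent and accuracy of the propensity estimate. In their setting the rate improves to $n^{-\min\{1/2,\,\delta/(\delta+d)\}}$. Under weak overlap, propensity error is harmless below an explicit threshold and polynomially costly above it, with phase transitions at $\delta=d$ and $\delta=d/2$. A single estimator attains these rates for one-sided and two-sided intervals without knowing the overlap, the margin or the propensity error.

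## 1 INTRODUCTION

Clinical recommendations for a continuous treatment often take the form of a range. Chen et al. (2022) formalized such a range as the PDI, the set of doses at which a patient has a good outcome with probability at least $\alpha$. They estimated its bounds by inverse probability weighting and proved the rate $n^{-\delta/(2\delta+d)}$ (their Theorem 4.3).

Their proof needs the conditional dose density to be bounded away from zero and estimable at a parametric rate. Medical records seldom meet either requirement. Physicians avoid certain doses for certain patients, and their prescribing habits are hard to model.

This paper identifies the best possible rate when overlap is weak and the propensity estimate has any given accuracy, including none. The main difficulty is that doses that are rarely given cannot always be told apart from nearby doses that are given often. Observations at the frequent doses add noise. If the interval bound is rough, they can also cancel the signal. We quantify both effects by matching upper and lower bounds.

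## 2 PROBLEM SETUP

### 2.1 Settings and Assumptions

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathcal X=[0,1]^d$ and dose $A\in[0,1]$. We assume consistency and no unmeasured confounding. Let $p=p(a\mid x)$ be the generalized propensity score. For an outcome threshold $S$ and a level $\alpha\in(0,1)$, put
$$Z=I(Y>S)-\alpha,\qquad \theta(x,a)=E(Z\mid X=x,A=a).$$
Let $\nu$ be the product of the law of $X$ and Lebesgue measure on $[0,1]$. For $F\subset\mathcal X\times[0,1]$, write
$$P(F)=\int_Fp\,d\nu,\qquad \mu(F)=\int_F\theta p\,d\nu,\qquad e(F)=\int_F|\theta|\,d\nu .$$

An interval policy is a set $G\subset\mathcal X\times[0,1]$ whose section at each $x$ is an interval. Its risk, as defined by Chen et al. (2022), is
$$R(G)=E\left[\frac{\alpha I\{Y\le S,(X,A)\in G\}+(1-\alpha)I\{Y>S,(X,A)\notin G\}}{p(A\mid X)}\right].$$
This equals a constant minus $\int_G\theta\,d\nu$.

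The learner is given a *pilot* $\hat p\ge0$, a propensity estimate that we treat as fixed. Let $\delta>0$, $\gamma\ge0$, $\beta,\varepsilon\in[0,1]$ and $K\ge2$. Set $\rho=d/\delta$ and $b=\lfloor\delta\rfloor+1$. We use four conditions.

**(C1) Smooth bounds.** $X$ has a density bounded by $K$. There are functions $0\le f_1\le f_2\le1$ such that $\theta\ge0$ on $G_*=\{f_1(x)\le a\le f_2(x)\}$ and $\theta\le0$ elsewhere. Their $b$-th differences satisfy $\|\Delta_h^bf_i\|_{L_1}\le K|h|^\delta$ for all $h$, where the norm is over those $x$ with $x,x+bh\in\mathcal X$.

**(C2) Pilot accuracy.** $p+\varepsilon\le K(\hat p+\varepsilon)$ and $\hat p+\varepsilon\le K(p+\varepsilon)$.

**(C3) Overlap.** $\nu(F)^{1+\gamma}\le KP(F)$ for all $F$.

**(C4) Margin.** $\nu(F)\le Ke(F)^\beta$ for all $F$.

Condition (C1) is the $B^\delta_{1,\infty}$ assumption of Chen et al. (2022), stated on the cube. One-sided PDIs have $f_2\equiv1$. Under (C1),
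$$R(G)-R(G_*)=e(G\triangle G_*).$$

Condition (C2) holds if $\|\hat p-p\|_\infty\le\varepsilon$. A known propensity score corresponds to $\varepsilon=0$. A bounded but otherwise unknown one corresponds to $\varepsilon=1$ and $\hat p\equiv1$.

Condition (C3) with $\gamma=0$ says that $1/p\le K$. For $\gamma>0$ it follows from $E[p(A\mid X)^{-1-1/\gamma}]\le K^{1/\gamma}$ by Hölder's inequality. Condition (C4) is the margin condition of Tsybakov (2004), and it is void for $\beta=0$. The setting of Chen et al. (2022) is thus $\gamma=\beta=0$. No smoothness of $p$ or $\theta$ is assumed.

### 2.2 Related work

**Dose intervals**: The closest work is Chen et al. (2022). Park et al. (2023) extend it to two-sided PDIs through a doubly robust loss.

**Boundary estimation**: When $p$ is bounded above and below, the problem reduces to cost-sensitive classification with a smooth boundary. The exponents that we obtain at $\gamma=0$ are known in that literature (Mammen and Tsybakov, 1999; Tsybakov, 2004; Audibert, 2004; Han, 2021). Our new rates are those for $\gamma>0$.

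**Weak overlap and covariate shift**: Weak overlap slows the estimation of average effects (Khan and Tamer, 2010). For classification under covariate shift, minimax rates are known for Hölder regression functions (Kpotufe and Martinet, 2018) and for VC classes (Hanneke and Kpotufe, 2019). The latter paper converts a risk bound under the sampling law into one under the target law through a transfer exponent. Section 4.2 shows that this conversion can lose a power of $n$ here. Treating a pilot of given accuracy as part of the minimax problem follows Balakrishnan et al. (2023).

**Techniques**: Our estimator is a minimum distance rule in the spirit of Yatracos (1985), and its analysis uses tree approximation (Cohen et al., 2001). The lower bounds use Assouad's method, fine-scale randomization of the design (Robins and Ritov, 1997) and moment matching (Lepski et al., 1999; Wu and Yang, 2016). They also use a property of Thue–Morse words due to Ochsenschläger (see Lejeune et al., 2018).

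## 3 DIRECT POLICY LEARNING WITHOUT INVERSE WEIGHTS

We choose a distribution that agrees with the data on a family of test regions and report its PDI. The pilot serves only to stratify the regions and to cap the candidate propensity score. The regions keep away from the interval bounds, where heavily sampled doses could have the wrong sign.

### 3.1 Test Regions

For a quadruple $\mathbf g=(g_1,\dots,g_4)$ of functions on $\mathcal X$, define
$$\Gamma(\mathbf g)=\{(x,a)\in\mathcal X\times[0,1]:a\in[g_1(x),g_2(x)]\setminus[g_3(x),g_4(x)]\},$$
$$\Gamma(\mathbf g;h,h')=\Gamma(\mathbf g)\cap\{h\le\min_i|a-g_i(x)|\le h'\}.$$

A *cube of level $j$* is a dyadic subcube of $\mathcal X$ of side $2^{-j}$. We use levels up to $\bar J=\lceil\log_2n/\min(\delta,1)\rceil$. Polynomials have degree less than $b$ in each coordinate. A subset of $\mathcal X$ is identified with its product with $[0,1]$.

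Fix a set $\Pi$ of $n^{O(1)}$ polynomials with the following property. If a polynomial has average absolute value at most 2 on a cube, then it is uniformly within $1/n$ of a member of $\Pi$ on that cube. Such a set is obtained by rounding coefficients. Let $\mathbb D$ be the set of powers of two in $[1/n,n]$.

A *slab* is a set
$$D=Q\cap\Gamma(\mathbf g;H/2,3H)\cap\{s\le\hat p<s'\},$$
where $Q$ is a cube, $\mathbf g\in\Pi^4$, $H,s'\in\mathbb D$ and $s\in\mathbb D\cup\{0\}$. Its *columns of level $j$* are the slabs $D\cap Q'$ for the level-$j$ cubes $Q'\subset Q$.

Split the sample into halves, dropping one observation if $n$ is odd. Let $\tilde P$ be the empirical law of $(X,A)$ in the first half. For $k\in\mathbb D$ with $k\ge1$, the *trimmed slab* $D^{j,k}$ is the union of those level-$j$ columns for which
$$k\eta\le\tilde P(D\cap Q')+\eta<2k\eta .$$
Here $\eta=2\log(6n\mathcal N)/n$, and $\mathcal N$ is the number of index tuples of slabs and trimmed slabs. Since $\mathcal N=n^{O(1)}$, we have $\eta\asymp\log n/n$. The *test regions* are the slabs and the trimmed slabs.

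### 3.2 The Estimator

Let $\hat P(T)$ and $\hat\mu(T)$ be the averages of $I\{(X,A)\in T\}$ and $ZI\{(X,A)\in T\}$ over the second half. Consider a candidate law with propensity score $p'$ and signed measure $\mu'$. Call it *$\varepsilon'$-compatible* if it satisfies (C1), $p'\le K(\hat p+\varepsilon')$, and
$$|\mu'(T)-\hat\mu(T)|\le4\sqrt{\eta\{\hat P(T)+\eta\}}\quad\text{for every test region }T.$$

Take the smallest $\varepsilon'\in\mathbb D$ for which a compatible law exists, and let $\hat G$ be the optimal policy of one such law. If there is none, return any policy. The choice depends on finitely many counts, so it is measurable. The procedure uses $\delta$ and $K$, but not $\gamma$, $\beta$ or $\varepsilon$.

## 4 THEORETICAL RESULTS

We state the results through the sample size needed to reach excess risk $L\in(0,1]$. Put
$$t=\max(\varepsilon,L^\gamma),\qquad \sigma=L^{1+\gamma},\qquad v=\frac{\sigma}{t},\qquad 
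u=\begin{cases}\min(v^\beta,t^{1/\gamma}),&\rho\le1,\\ \min(v^\beta,L),&\rho>1,\end{cases}$$
with $t^{1/\gamma}=1$ if $\gamma=0$. Define $N(L)=\max(N_1,N_2,N_3)$, where
$$N_1=L^{-2+\beta(1-\rho-\gamma)},\qquad N_2=\frac{tu}{\sigma^2\max(u,L)^\rho},\qquad N_3=\frac{v^{1-\rho}}{\sigma L}.$$
The term $N_1$ comes from a weak dose effect, $N_2$ from noise at frequent doses, and $N_3$ from cancellation. Throughout, constants depend only on $d,\delta,\gamma,\beta,K,\alpha$. All proofs are in the supplement.

### 4.1 Convergence Rate

**Theorem 4.1.** *Assume (C1)–(C4), and let $n$ exceed a constant. If $L\in(0,1)$ satisfies $N(L)\le n/\log^5n$, then with probability at least $1-1/n$,*
$$R(\hat G)-R(G_*)\le CL\log^2n .$$

For $\gamma=\beta=0$, Theorem 4.1 gives $n^{-\min\{1/2,\,\delta/(\delta+d)\}}$ up to logarithms, for every $\varepsilon$. This is polynomially faster than $n^{-\delta/(2\delta+d)}$ for all $\delta$ and $d$. The theorem also covers two-sided PDIs without the function separating the two bounds that Chen et al. (2022) assume to be available.

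### 4.2 Optimality

**Theorem 4.2.** *Let $K\ge K_0(d,\delta,\gamma,\alpha)$. There is $c>0$ such that the following holds whenever $L\in(0,1)$ and*
$$n\le cN(L)/\log^{2\rho}(3t/L^\gamma).$$
*For some pilot $\hat p$, every estimated interval policy has expected excess risk at least $cL$ under some law satisfying (C1)–(C4). The law can be taken to have uniform covariates, a one-sided PDI, $p\le4/3$ and $\|\hat p-p\|_\infty\le\varepsilon$.*

Let $\mathfrak M_n=\sup_{\hat p}\inf_{\hat G}\sup E\{R(\hat G)-R(G_*)\}$, where the inner supremum is over laws satisfying (C1)–(C4).

**Corollary 4.3.** *Let $K\ge K_0$, and let $r_n$ be the unique solution of $N(r_n)=n$. For large $n$, uniformly in $\varepsilon\in[0,1]$,*
$$c\,r_n(\log n)^{-2\rho}\le\mathfrak M_n\le C\,r_n(\log n)^7 .$$

Without a margin condition ($\beta=0$) and for $\gamma>0$, the rate is
$$r_n=\max\{n^{-1/2},\ n^{-1/(1+\rho+\gamma)},\ r_n'\},$$
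where $r_n'$ is the cost of propensity error:

| Smoothness | $r_n'$ |
|---|---|
| $\delta\ge d$ | $\big(\varepsilon^{1+(1-\rho)/\gamma}/n\big)^{1/(2+2\gamma)}$ |
| $d/2\le\delta<d$ | $(\varepsilon/n)^{1/(1+\rho+2\gamma)}$ |
| $\delta<d/2$ | $(\varepsilon^{\rho-1}/n)^{1/(1+\rho+\rho\gamma)}$ |

Hence $r_n$ has the same order as with a known propensity score exactly when
$$\varepsilon\lesssim n^{-\gamma^2/(1-\rho+\gamma)}\quad(\text{if }\rho+\gamma\le1),\qquad \varepsilon\lesssim n^{-\gamma/(1+\rho+\gamma)}\quad(\text{if }\rho+\gamma\ge1).$$
Root-$n$ accuracy is more than is needed if $\gamma<1+\rho$, and it is insufficient if $\gamma>1+\rho$. For example, take $\delta=2d$ and $\gamma=1/4$. A pilot with error $n^{-1/12}$ already gives $r_n=n^{-1/2}$, whereas $r_n=n^{-2/5}$ with no pilot.

We can also compare with the transfer exponent approach when there is no pilot ($\varepsilon=1$). By (A.2) below, the transfer exponent is at most $1+\gamma$, so that approach raises the classical rate to the power $1/(1+\gamma)$. Writing rates as $n^{-1/\kappa}$, the values of $\kappa$ are as follows.

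| | Transfer exponent bound | Minimax rate |
|---|---|---|
| $\beta=0$, $\rho\le1$ | $2+2\gamma$ | $2+2\gamma$ |
| $\beta=0$, $\rho>1$ | $1+\rho+\gamma(1+\rho)$ | $1+\rho+\gamma\max(2,\rho)$ |
| $\beta=1$ | $1+\rho+\gamma(1+\rho)$ | $1+\rho+\gamma\max(1,\rho)$ |

In the last two rows the improvement is polynomial for every $\gamma>0$.

## 5 CONCLUSION

We have found the minimax exponent for learning dose intervals as a function of smoothness, overlap, margin and propensity error. With bounded weights, the propensity score is needed only up to a constant factor. With unbounded weights, it must be known accurately enough to identify the rarely given doses.

Several limitations remain. The logarithmic factors in the two bounds do not match. The estimator needs $\delta$ and $K$, and we give no efficient algorithm for it. The lower bound concerns the least favorable pilot, so further structure in $p$ or $\theta$ may allow faster rates.

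---

# Supplementary Material

## A PROOF OF THEOREM 4.1

Write $\ell=\log n$ and $N=N(L)$, and let $|F|$ be the Lebesgue measure of a set $F$. We have $v\le\min(u,L)$, and $u>L$ is possible only if $\rho\le1$. Together with the hypothesis of the theorem, this gives
$$N\ge N_2\ge L^{-\rho}/\sigma,\qquad \ell^4\eta N\lesssim1,\qquad \min(L,t,v)\ge\sigma\ge8/n.\tag{A.1}$$

### A.1 Preliminaries

**Consequences of (C3) and (C4).** For any $F$,
$$e(F)^{1+\gamma}\le K|\mu|(F).\tag{A.2}$$
If $p\le\bar p$ on $F$, then also
$$P(F)\le K\bar p\,\{|\mu|(F)/\bar p\}^\beta.\tag{A.3}$$
For (A.2), write $|\mu|(F)=\int_0^1P(F\cap\{|\theta|>z\})\,dz$ and apply (C3) and Jensen's inequality. For (A.3), write $P(F)=\int_0^{\bar p}\nu(F\cap\{p>z\})\,dz$ and apply (C4) and Jensen's inequality.

**Concentration.** Apply Bernstein's inequality to the first half of the sample, and then to the second half conditionally on the first. With probability at least $1-1/n$, both $|\hat\mu(T)-\mu(T)|$ and $|\hat P(T)-P(T)|$ are at most $\sqrt{2\eta P(T)}+\eta$ for every test region, and so is $|\tilde P(T)-P(T)|$ for every slab. We work on this event. It implies
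$$(P+\eta)/5\le\hat P+\eta\le3(P+\eta)\tag{A.4}$$
on test regions, and the same inequalities for $\tilde P$ on slabs.

The true law is therefore $\varepsilon'$-compatible for every $\varepsilon'\ge\varepsilon$. So the selected law satisfies $p'\le K(\hat p+2t)$, and $\zeta=\mu-\mu'$ satisfies $|\zeta(T)|\lesssim\sqrt{\eta P(T)}+\eta$ on test regions. If $U$ is a disjoint union of $m$ test regions, the Cauchy–Schwarz inequality gives
$$|\zeta(U)|\lesssim\sqrt{m\eta P(U)}+m\eta.\tag{A.5}$$

The set $\hat G\triangle G_*$ is the union of two sets $\Gamma(\mathbf f)$, where $\mathbf f$ lists the true pair of bounds and the selected pair in either order. Fix one order. On $\Gamma(\mathbf f)$, one of $\mu,\mu'$ is nonnegative and the other is nonpositive. It remains to show that $e(\Gamma(\mathbf f))\lesssim\ell^2L$.

### A.2 Reduction to Strata and Layers

**Strata.** Let $s_0$ be the least power of two that is at least $2Kt$. By (C2):

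- On the *bottom stratum* $\{\hat p<s_0\}$ we have $p,p'\lesssim t$.
- On an *upper stratum* $\{s\le\hat p<2s\}$, with $s$ a power of two and $s_0\le s\le n/2$, we have $p\asymp s$ and $p'\lesssim s$.
- On the remaining set $p\gtrsim n$, so its $\nu$-measure is $O(1/n)=O(L)$.

Fix a stratum $B$. Let $J$ be the least integer such that $2^{-J\delta}\le v$ for the bottom stratum, or $2^{-J\delta}\le L$ for an upper stratum. Then $1\le J\le\bar J$.

Let $f_i^j$ be a best $L_1$ polynomial approximation to $f_i$ on each level-$j$ cube. Its average absolute value on each such cube is at most 2, so it is uniformly bounded. The Whitney–Jackson inequality (DeVore and Popov, 1988) gives
$$\|f_i-f_i^j\|_{L_1}\lesssim\sup_{|h|\le2^{-j}}\|\Delta_h^bf_i\|_{L_1}\lesssim2^{-j\delta}.$$
Hence $|\Gamma(\mathbf f)\triangle\Gamma(\mathbf f^J)|\lesssim2^{-J\delta}\le L$. Since $\mu$ and $\mu'$ have opposite signs on $\Gamma(\mathbf f)$, every $W\subset B\cap\Gamma(\mathbf f^J)$ satisfies
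$$|\mu|(W)\lesssim|\zeta(W)|+\begin{cases}\sigma&\text{on the bottom stratum},\\ sL&\text{on an upper stratum}.\end{cases}\tag{A.6}$$

Apart from a set of measure $O(L)$, the set $B\cap\Gamma(\mathbf f^J)$ is covered by $O(\ell)$ *layers* $B\cap\Gamma(\mathbf f^J;H,2H)$, with $H\in\mathbb D$ and $L\le H\lesssim1$. We will show that each layer has $e$-measure $O(L)$ in an upper stratum and $O(\ell L)$ in the bottom stratum. As there are $O(\ell)$ upper strata, this proves the theorem.

**Approximating a layer by slabs.** Fix $H$. If $\rho\le1$, let $j_0=J$. If $\rho>1$, let $j_0$ be the least integer with $2^{-j_0\delta}\le L$. In both cases $j_0\le J$.

Call a cube of level $j\in[1,J]$ *active* if, for some $i$, the supremum of $|f_i^j-f_i^{j-1}|$ on it exceeds $H/(8J)$. By equivalence of norms on polynomials, the number $m_j$ of active cubes of level $j$ satisfies
$$m_j\lesssim\min\{2^{jd},\ \ell\,2^{j(d-\delta)}/H\}.\tag{A.7}$$

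Starting from $\mathcal X$, split a cube whenever it properly contains an active cube of level at most $j_0$. The result is a partition $\mathcal Q$ into $m\lesssim1+\ell\sum_{j\le j_0}m_j$ cubes of level at most $j_0$. If $\rho\le1$, bound the minimum in (A.7) by the geometric mean with weights $1-\rho$ and $\rho$. If $\rho>1$, sum its second term. This gives
$$m\lesssim\ell^3H^{-\rho}\quad(\rho\le1),\qquad m\lesssim\ell^2L^{1-\rho}/H\quad(\rho>1).\tag{A.8}$$
In both cases $m\eta\lesssim\sigma$, by (A.1).

For $Q\in\mathcal Q$ of level $j$, choose $\mathbf g_Q\in\Pi^4$ within $1/n$ of $\mathbf f^j$ on $Q$, and put
$$D_Q=Q\cap B\cap\Gamma(\mathbf g_Q;H/2,3H),\qquad U=\bigcup_{Q\in\mathcal Q}D_Q .$$
The dose sections of $U$ and of the layer have length $O(H)$.

Let $O$ be the union of the active cubes with levels in $(j_0,J]$. On $Q\setminus O$, the components of $\mathbf g_Q$ and $\mathbf f^J$ differ by at most $H/8+1/n\le H/4$. Therefore
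$$\{B\cap\Gamma(\mathbf f^J;H,2H)\}\setminus O\ \subset\ U\setminus O\ \subset\ B\cap\Gamma(\mathbf f^J).\tag{A.9}$$

### A.3 Upper Strata

Here $j_0=J$, so $O$ is empty. Suppose that $e(U)\ge L$, and let $z=\nu(U)$. Then $L\le z\lesssim H$. Condition (C3) gives $s\gtrsim z^\gamma$, and also $s\ge L^\gamma$. By (A.5) and (A.6),
$$s\,e(U)\lesssim sL+\sqrt{m\eta sz}+\sigma,\qquad\text{so}\qquad e(U)\lesssim L+\sqrt{m\eta z^{1-\gamma}}.$$
If $\rho+\gamma\ge1$, then (A.8) gives $mz^{1-\gamma}\lesssim\ell^3L^{1-\rho-\gamma}\le\ell^3L^2N$. If $\rho+\gamma<1$, then (A.8) and (C4) give
$$mz^{1-\gamma}\lesssim\ell^3e(U)^{\beta(1-\rho-\gamma)}\le\ell^3N_1L\,e(U).$$
In either case $e(U)\lesssim L+\sqrt{L\,e(U)}$. Thus $e(U)\lesssim L$.

### A.4 The Bottom Stratum When $\rho\le1$

Again $O$ is empty. Let $y=|\mu|(U)/\sigma$, and suppose that $y\ge1$. Condition (C3) gives $\nu(U)\lesssim t^{1/\gamma}$. Combining this with $\nu(U)\lesssim H$ and (A.3), we get
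$$P(U)\lesssim ty\min(H,u).$$
Since $H\ge L$ and $\rho\le1$, we have $H^{-\rho}\min(H,u)\le u\max(u,L)^{-\rho}$. Hence
$$m\eta P(U)\lesssim\ell^3\eta N_2\sigma^2y\lesssim\sigma^2y.$$
Now (A.5) and (A.6) give $y\lesssim1+\sqrt y$. So $y\lesssim1$, and (A.2) gives $e(U)\lesssim L$.

### A.5 The Bottom Stratum When $\rho>1$

In this case $O$ must be cut out. Trimming limits the sampling mass over it. Let $V=tu$, so that
$$\sigma\le V\le tL,\qquad VL^{-\rho}=\sigma^2N_2 .$$
Let $j_*$ be the least $j\ge j_0$ with $2^{jd}\ge VH/(L\eta)$. By (A.1), $VH/(L\eta)\ge\sigma/\eta\gtrsim L^{-\rho}\asymp2^{j_0d}$. Also $VH/(L\eta)\le n$ for large $n$. Therefore $j_*\le\bar J$ and
$$2^{j_*d}\asymp VH/(L\eta).\tag{A.10}$$

**Step 1: the discarded set is small.** By (A.7), $|O|\lesssim\ell L/H$. Moreover,
$$m^+:=\sum_{j\le J}m_j\lesssim\ell v^{1-\rho}/H\le\ell\sigma N_3,$$
so $m^+\eta\lesssim\sigma\le V$. Let $O^*$ be the union of the level-$j_*$ cubes that meet $O$. Then
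$$|O^*|\le|O|+m^+2^{-j_*d}\lesssim\ell L/H.\tag{A.11}$$
The part of the layer over $O^*$ thus has $\nu$-measure $O(\ell L)$.

Put $U_k=\bigcup_{Q\in\mathcal Q}D_Q^{j_*,k}$ and $W_k=U_k\setminus O^*$. By (A.9), the $O(\ell)$ sets $W_k$ cover the rest of the layer, and (A.6) applies to each of them. It suffices to prove $e(W_k)\lesssim L$. Suppose that $e(W_k)\ge KL$, and let $y=|\mu|(W_k)/\sigma$. By (A.2), $y\ge1$.

**Step 2: $k\lesssim y$.** We may assume $k\ge8$. By (A.4) for $\tilde P$, each column of $U_k$ then has $P$-measure of order $k\eta$. By (A.10), each has $\nu$-measure $O(L\eta/V)$.

If $V=tL$, each column has $P$-measure $O(\eta)$, so $k\lesssim1$. Otherwise $V=tv^\beta$. The set $W_k$ consists of whole columns and $\nu(W_k)\ge L$, so it has at least $cV/\eta$ columns. Then (A.3) gives
$$kV\lesssim P(W_k)\lesssim Vy^\beta\le Vy .$$

**Step 3: the bound for $\zeta(U_k)$.** By (A.3),
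$$P(W_k)\lesssim t\min(H,v^\beta y)\le VyH/L.$$
Every column of $U_k$ has $P$-measure $O(k\eta)$. So (A.10) and (A.11) give $P(U_k\cap O^*)\lesssim\ell kV$. By Step 2, $P(U_k)\lesssim\ell VyH/L$. Then (A.8) yields
$$m\eta P(U_k)\lesssim\ell^3\eta VL^{-\rho}y\lesssim\sigma^2y,$$
and (A.5) gives $|\zeta(U_k)|\lesssim\sigma\sqrt y$.

**Step 4: the bound for $\zeta(U_k\cap O^*)$.** The set $O^*$ is a disjoint union of some active cubes with levels strictly between $j_0$ and $j_*$, and at most $m^+$ cubes of level $j_*$. Each such cube $Q'$ lies in one member of $\mathcal Q$, so $U_k\cap Q'$ is a trimmed slab. If $Q'$ has level $j$, this trimmed slab has $P$-measure $O(k\eta2^{(j_*-j)d})$. With $v_j=2^{-j\delta}$, (A.7) and (A.10) give
$$|\zeta(U_k\cap O^*)|\lesssim\eta\sqrt k\Big(m^++\sum_{j_0<j\le J}m_j2^{(j_*-j)d/2}\Big)\lesssim\sqrt k\Big(\sigma+\ell\sum_{j_0<j\le J}\sqrt{\frac{\eta Vv_j^{2-\rho}}{LH}}\Big).$$
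In the last sum $v\lesssim v_j\le L$. Using $H\ge L$ and $V\le tL$,
$$\frac{Vv_j^{2-\rho}}{LH}\lesssim\max\Big(VL^{-\rho},\frac{tv^{2-\rho}}{L}\Big)=\sigma^2\max(N_2,N_3).$$
There are $O(\ell)$ terms, so (A.1) and Step 2 give $|\zeta(U_k\cap O^*)|\lesssim\sigma\sqrt y$.

Steps 3 and 4 together with (A.6) show that $y\lesssim1+\sqrt y$. Hence $y\lesssim1$, and (A.2) gives $e(W_k)\lesssim L$. This proves Theorem 4.1. ∎

## B PROOF OF THEOREM 4.2

Auxiliary notation from Appendix A is not carried over.

### B.1 A Common Reduction

In all constructions, $X$ is uniform, $Y\in\{S,S+1\}$ and $f_2\equiv1$. The bound $f_1$ takes values in a strip $\Sigma=[1/4,1/4+H]$ with $H\le1/4$, and $\theta$ has the sign of $a-f_1(x)$. Let $\theta_0=\min(\alpha,1-\alpha)/2$. Inside the strip, $p\le1$ and $|\theta|\le\theta_0$. Outside it, $|\theta|=\theta_0$, and $p(\cdot\mid x)$ is the constant that makes the density integrate to one. This constant lies in $[1,4/3]$.

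Divide $\mathcal X$ into $\lceil H^{-1/\delta}\rceil^d\asymp H^{-\rho}$ congruent cubes $B$, called *blocks*. The *core* of a block is the concentric cube of half its side. Let $\varphi_B$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside $B$ and equal to one on the core. For a binary vector $\omega=(\omega_B)$, put
$$f_\omega=1/4+H\sum_B\omega_B\varphi_B .$$

Suppose a smooth function $g$ vanishes outside a set of measure $z$, and its derivatives of order $i\le b$ are $O(Hw^{-i})$. Then
$$\|\Delta_h^bg\|_{L_1}\lesssim zH\min\{1,(|h|/w)^b\}\le zH(|h|/w)^\delta.\tag{B.1}$$
In particular $f_\omega$ satisfies (C1) when $K$ is large enough.

**Lemma B.1.** *Suppose that each $\omega$ is assigned a prior on laws of the above form, with the following properties.*

1. *Under every law, $f_1=f_\omega$ outside a set of measure at most $2^{-d-3}$.*
2. *Under every law and for every $x$, the integral of $|\theta(x,\cdot)|$ over each third of $\Sigma$ is at least $cL$.*
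3. *If $\omega$ and $\omega'$ differ in one coordinate, the corresponding mixture laws of the sample are within total variation distance $1/2$.*

*Then every estimator has expected excess risk at least $c'L$ under one of these laws.*

*Proof.* Put $\hat\omega(x)=0$ if the estimated interval at $x$ contains one of the three open thirds of $\Sigma$. Otherwise put $\hat\omega(x)=1$; the interval is then disjoint from one of the thirds.

Suppose $x$ is in the core of $B$, $f_1(x)=f_\omega(x)$ and $\hat\omega(x)\ne\omega_B$. Then a whole third is misclassified, which costs at least $cL$. For uniformly distributed $\omega$, property 3 gives $\Pr\{\hat\omega(x)\ne\omega_B\}\ge1/4$. The cores have total measure $2^{-d}$, so the Bayes risk is at least $cL(2^{-d-2}-2^{-d-3})$. ∎

### B.2 The Terms $N_1$ and $N_2$

Take two triples $(u_i,p_i,h_i)\in(0,1]^3$, $i=1,2$, such that
$$p_i\ge u_i^\gamma,\qquad u_i\le(u_ih_i)^\beta,\qquad|p_1-p_2|\le\varepsilon,\qquad u_1h_1=L.\tag{B.2}$$
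Let $H=(u_1+u_2)/8$. Cut $\mathcal X$ into $8n^2$ slices of equal measure, and give slice $j$ an independent uniform variable $\xi_j\in[0,1)$. For $x$ in slice $j$, a dose $a\in\Sigma$ has type 1 if the fractional part of $3(a-1/4)/H+\xi_j$ is less than $u_1/(u_1+u_2)$. Otherwise it has type 2.

On type $i$, set $p=p_i$ and $|\theta|=\theta_0h_i$. Set $f_1=f_\omega$. The pilot equals $p_2$ in the strip and equals $p$ outside it. It does not depend on $\omega$ or on the $\xi_j$, and $\|\hat p-p\|_\infty\le\varepsilon$.

Type $i$ has $\nu$-measure $u_i/8$. By (B.2), any subset $F$ of it satisfies
$$P(F)\ge\nu(F)^{1+\gamma},\qquad \nu(F)\le\{e(F)/\theta_0\}^\beta.$$
The same inequalities hold outside the strip. Splitting a general set into three parts proves (C3) and (C4) for large $K$. Property 1 of Lemma B.1 is immediate. Property 2 holds because type 1 occupies length $u_1/24$ in each third.

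With probability at least $15/16$, the $n$ covariates fall in distinct slices. Given such covariates, the pairs $(A_i,Y_i)$ are independent and follow the conditional law averaged over the shift. The mixture is therefore within total variation distance $1/16$ of an i.i.d. sample from the averaged law.

Under the averaged law, the strip has probability $\sum u_ip_i/8$, and in the strip $|\theta|=\theta_0\sum u_ip_ih_i/\sum u_ip_i$. Changing one coordinate of $\omega$ only changes signs of $\theta$ in the strip over one block. The Kullback–Leibler divergence between the two i.i.d. samples is thus at most
$$CnH^\rho\,\frac{(u_1p_1h_1+u_2p_2h_2)^2}{u_1p_1+u_2p_2}.\tag{B.3}$$
By Pinsker's inequality, property 3 holds once (B.3) is below a small constant. We use two choices, both of which satisfy (B.2).

- If both triples are $(L^\beta,L^{\beta\gamma},L^{1-\beta})$, then (B.3) is $O(n/N_1)$.
- If the triples are $(L,L^\gamma,1)$ and $(u,t,v/u)$, then (B.3) is $O(n/N_2)$.

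The conclusion of Theorem 4.2 therefore holds whenever $n\le c\max(N_1,N_2)$.

### B.3 The Term $N_3$

Let $s=L^\gamma/t$, so that $N_3=L^{-1-\rho-\gamma}s^{1-\rho}$. Recall that $N_2\ge L^{-1-\rho-\gamma}$. If $\rho\le1$ or $s$ is bounded below, then $N_3\lesssim N_2$ and Section B.2 applies. So assume that $\rho>1$ and that $s$ is below a small constant. Then $t=\varepsilon$. Set
$$H=L/4,\qquad k=\lceil(\rho+1)\log_2(1/s)\rceil,\qquad q=2k^2s,\qquad r=\lceil\rho\rceil,\qquad\Lambda=2^r .$$
Note that $q\to0$ as $s\to0$.

We will cancel the signal at rare doses by narrow, heavily sampled excursions of $f_1$. The first lemma provides their sampling intensities. The second lets neighboring excursions be joined smoothly without revealing $\omega$. Write $\mathsf d_z$ for the point mass at $z$.

**Lemma B.2.** *If $4k^2s\le1$, there are probability measures $\pi_0,\pi_1$ on $[s,1]$ such that $\pi_0$ and $(\mathsf d_0+q\pi_1)/(1+q)$ have the same moments up to order $k$.*

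*Proof.* For a univariate polynomial $g$ of degree at most $k$, Markov's inequality states that $\sup_{[0,1]}|g'|\le2k^2\sup_{[0,1]}|g|$. It follows that $\sup_{[0,1]}|g|\le2\sup_{[s,1]}|g|$, and hence $|g(0)-g(s)|\le2q\sup_{[s,1]}|g|$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\lambda$ on $[s,1]$, of norm at most $2q$, with $g(0)-g(s)=\int g\,d\lambda$ for all such $g$. Taking $g=1$ shows that $\lambda^+$ and $\lambda^-$ have the same mass, which is at most $q$. Add the same multiple of $\mathsf d_1$ to both so that this mass is exactly $q$. Then take $\pi_1=\lambda^-/q$ and $\pi_0=(\mathsf d_s+\lambda^+)/(1+q)$. ∎

**Lemma B.3** (Ochsenschläger). *There are binary words $W^0,W^1$ of length $2^r$, ending in 0 and 1 respectively, in which each word of length at most $r$ occurs equally often as a subsequence.*

*Proof.* Start from the pair of one-letter words $(0,1)$, and apply the map $(U,V)\mapsto(UV,VU)$ a total of $r$ times. The two last letters always differ.

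Suppose $U$ and $V$ have equal subsequence counts up to length $i$, and take a word of length at most $i+1$. Its occurrences that lie within one half are equally many in $UV$ and $VU$. Its other occurrences split into two nonempty parts of length at most $i$, so these are also equally many. The claim follows by induction. ∎

**The prior.** Blocks are treated independently. Divide a block $B$ into $M=\lceil q^{-1/\delta}\rceil^d\asymp q^{-\rho}$ congruent *cells*. Their side $w$ satisfies $w^\delta\asymp Hq$. Let $(\psi_y)$ be a smooth nonnegative partition of unity on $B$, indexed by the vertices $y$ of the cells. We require that $\psi_y$ vanish on cells not having $y$ as a vertex, and that its derivatives of order $i\le b$ be $O(w^{-i})$.

Give each cell $Q$ an independent mark $\tau_Q$. It takes each value in $\{1,\dots,\Lambda\}$ with probability $q/(1+\Lambda q)$, and is $\infty$ otherwise. Call $Q$ *occupied* if $\tau_Q<\infty$. For a vertex $y$, let $\chi_y$ be the letter of $W^{\omega_B}$ in position
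$$\min\big(\Lambda,\ \min\{\tau_Q:Q\subset B\text{ has vertex }y\}\big).$$
On $B$, put
$$f_1=1/4+H\varphi_B\sum_y\chi_y\psi_y .$$
A vertex that belongs to no occupied cell has $\chi_y=\omega_B$.

Independently over cells, draw $z_Q\sim\pi_1$ if $\tau_Q<\Lambda$, and $z_Q\sim\pi_0$ if $\tau_Q\ge\Lambda$. On $Q\times\Sigma$, set $p=tz_Q$ and $|\theta|=\theta_0$.

Finally, if more than $100\Lambda qM$ cells are occupied, *reset* the block to $f_1=f_\omega$ and $z_Q\equiv s$. By Markov's inequality for probabilities, a reset has probability at most $1/100$.

**The conditions hold.** The function $f_1-f_\omega$ vanishes outside a set of measure $O(q)$, which gives property 1 of Lemma B.1. By (B.1) and $w^\delta\asymp Hq$, it also gives (C1). Take as pilot the propensity score with $z_Q\equiv1$; then $\|\hat p-p\|_\infty\le t=\varepsilon$. The strip has measure at most $L$, and $p\ge ts=L^\gamma$ on it, which gives (C3). Since $|\theta|=\theta_0$ almost everywhere, (C4) and property 2 hold.

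**Neighboring mixtures are close.** We have $Htw^d\asymp Lt(Lk^2s)^\rho=k^{2\rho}/N_3$. So if $n\le cN_3k^{-2\rho}$, then
$$2nHtw^d\le1.\tag{B.4}$$
Given the covariates, the data from different blocks are independent. It therefore suffices to compare $\omega_B=0$ with $\omega_B=1$ in one block, and then average over the covariates. Omitting the reset changes each mixture by at most $1/100$ in total variation.

Define an *auxiliary model* by the same rules without the reset, except that $z_Q\sim\pi_1$ on occupied cells and $z_Q=0$ on all others. It is used only for comparison and need not satisfy (C3).

*Step 1: each mixture is close to its auxiliary version.* Condition on the covariates and on all the variables $\min(\tau_Q,\Lambda)$. This fixes $f_1$ and leaves the cells independent. The two versions differ only on cells with $\tau_Q\ge\Lambda$. There $z_Q$ has law $\pi_0$ in one version and $(\mathsf d_0+q\pi_1)/(1+q)$ in the other.

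For $x\in Q$, the conditional law of $(A,Y)$ has the form $\kappa_x^0+z_Q\kappa_x^1$. Here $\kappa_x^0$ is a probability measure and $\kappa_x^1$ is a signed measure of norm $2Ht$. If $Q$ contains $n_Q$ covariates, the joint law of its data is thus a polynomial in $z_Q$ whose $j$-th coefficient has norm at most $\binom{n_Q}{j}(2Ht)^j$.

By Lemma B.2, the terms with $j\le k$ have the same average in both versions. Also $E\binom{n_Q}{j}\le(nw^d)^j/j!$. By (B.4), the expected total variation distance, summed over cells, is at most
$$M\sum_{j>k}\frac1{j!}\le M2^{1-k}\lesssim s .$$

*Step 2: the two auxiliary versions are close.* In the auxiliary model, an unoccupied cell produces no dose in $\Sigma$. The law of the data therefore depends only on the occupied set, the variables $z_Q$ on it, and the letters $\chi_y$ at its vertices. The first two have the same distribution under $\omega_B=0$ and $\omega_B=1$. Given them, the marks of the occupied cells are independent and uniform on $\{1,\dots,\Lambda\}$.

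Join two occupied cells if they share a vertex. Different connected components have independent letters. Consider a component with $i\le r$ cells. Its letters are determined by two objects:

- the ordered partition of its cells into groups with equal marks;
- the word read from $W^{\omega_B}$ at these distinct marks, in increasing order.

A given partition and word of matching length have probability $\Lambda^{-i}$ times the number of occurrences of that word as a subsequence of $W^{\omega_B}$. By Lemma B.3, this does not depend on $\omega_B$.

The two auxiliary versions can thus be coupled to agree unless some component has more than $r$ cells. There are $O(M)$ connected sets of $r+1$ cells, so this event has probability $O(Mq^{r+1})=O(q)$.

In total, neighboring mixtures are within total variation distance $2/100+O(s+q)\le1/2$. Lemma B.1 gives the conclusion of Theorem 4.2 for $n\le cN_3k^{-2\rho}$. Since $k\asymp\log(3t/L^\gamma)$, this and Section B.2 prove the theorem. ∎

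## C PROOF OF COROLLARY 4.3

The function $N$ is continuous and $N(1)=1$. We claim that $LN(L)$ is nonincreasing. This is clear for $LN_1$. For the other two terms there are two ranges of $L$.

- Where $\gamma>0$ and $t=L^\gamma$, we have $N_2=N_3=L^{-1-\rho-\gamma}$.
- Where $t$ is constant, we have $LN_3=t^{\rho-1}L^{-\rho-\rho\gamma}$ and $LN_2=t\,(u/\sigma)(L/\sigma)\max(u,L)^{-\rho}$. Every factor is nonincreasing in $L$.

This proves the claim. It follows that $r_n$ exists, is unique, and is at least $1/n$.

For the upper bound, take $L=r_n\log^5n$. If $L\ge1$, the bound is trivial because the excess risk is at most one. Otherwise $N(L)\le n/\log^5n$, and Theorem 4.1 bounds the expected excess risk by $Cr_n\log^7n+1/n$.

For the lower bound, take $L=c_1r_n(\log n)^{-2\rho}$ with $c_1$ small. Then $N(L)\ge n(\log n)^{2\rho}/c_1$, and $\log(3t/L^\gamma)\le(1+2\gamma)\log n$ for large $n$. Theorem 4.2 applies and gives $\mathfrak M_n\ge cL$. ∎
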